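# A SHORT PROOF OF THE HAARIO–SAKSMAN THEOREM ON SIMULATED ANNEALING

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Haario and Saksman [7, Theorem 3.1] considered simulated annealing on an arbitrary state space, with a bounded energy function, symmetric generating distributions and decreasing temperatures. Under one mixing condition and two conditions on the cooling they showed that $\|\mu_n-\pi_n\|\to0$. Here $\mu_n$ is the law of the process and $\pi_n$ is the Boltzmann distribution at the current temperature.

Their proof is outlined in [7], with the details deferred to [6]. Like the earlier proofs for finite spaces ([1], [5]), it splits the error into a telescoping sum, and so it needs a bound for $\sum\|\pi_i-\pi_{i-1}\|$. This bound [7, Theorem 2.2] is obtained by differentiating the Boltzmann density with respect to the inverse temperature. The shortest variant known to us uses instead a lemma of Douc, Moulines and Rosenthal [4, Lemma A.1], who derive the same bound from Scheffé's identity.

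The purpose of this note is to prove the theorem, with unchanged hypotheses, without the telescoping sum and without estimating any of the distances $\|\pi_i-\pi_{i-1}\|$. We use order instead. Before normalization the Boltzmann measures decrease, and transition probabilities preserve inequalities between measures. A one-line induction then bounds the law of a process started in equilibrium from below (Theorem 2.1). The other half of the argument, the loss of memory of the initial distribution, is the usual one, and we prove it in full.

Monotone unnormalized invariant measures have been used for heat kernel and merging estimates by Dembo, Huang and Zheng [2] and by Moumeni [9]. Our lower bound can also be read off from the identity of Jarzynski [8] and Neal [10] that underlies annealed importance sampling. What we add is the observation that it replaces the main estimate of [7]. No result of these papers is assumed.

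The proof ends with Theorem 3.1. Section 4 is a supplement. It shows that one of the two cooling conditions can be dropped if only the convergence of the energy in probability is wanted.

## 1. The process and its invariant measures

We work in the setting of [7]. Let $(\mathscr S,\mathscr A,m)$ be a probability space. The *energy function* $f\colon\mathscr S\to[0,\infty[$ is measurable and bounded, with essential infimum $0$, and $\Delta f=\sup f$. The *generating distributions* $Q_1,Q_2,\dots$ are transition probabilities such that each measure $m(dx)Q_i(x,dy)$ is symmetric in $x$ and $y$. The *temperatures* $T_1\ge T_2\ge\cdots$ are positive and tend to $0$.

**Definition 1.1.** The *simulated annealing process* $(X_n)$ has an arbitrary initial distribution $\mu_0$ and the transition probabilities

$$P_i(x,dy)=e^{\min\{0,\,f(x)-f(y)\}/T_i}\,Q_i(x,dy)+\rho_i(x)\,\delta_x(dy),\tag{1.1}$$

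where $\rho_i(x)\ge0$ is determined by $P_i(x,\mathscr S)=1$.

Put $P^{(s,n)}=P_{s+1}\cdots P_n$, with $P^{(s,s)}$ the identity, and define $Q^{(s,n)}$ likewise. The law of $X_n$ is $\mu_n=\mu_0P^{(0,n)}$. Further, let

$$\gamma_i(dx)=e^{-f(x)/T_i}\,m(dx),\qquad Z_i=\gamma_i(\mathscr S),\qquad \pi_i=\gamma_i/Z_i .$$

In [7] the number $Z_i$ is written $\mathscr L_f(1/T_i)$. We have

$$\gamma_i\ge\gamma_{i+1}\qquad\text{and}\qquad\gamma_iP_i=\gamma_i .\tag{1.2}$$

The inequality holds because $f\ge0$ and $T_i\ge T_{i+1}$. The equality is the usual consequence of detailed balance. Both terms on the right of

$$\gamma_i(dx)P_i(x,dy)=e^{-\max\{f(x),f(y)\}/T_i}\,m(dx)Q_i(x,dy)+\rho_i(x)\gamma_i(dx)\delta_x(dy)$$

are symmetric, so the marginals $\gamma_i$ and $\gamma_iP_i$ of this measure agree.

The norm $\|\sigma\|=|\sigma|(\mathscr S)$ is that of total variation. If $K$ is a nonnegative kernel with $K(x,\mathscr S)=c$ for all $x$, the decomposition $\sigma=\sigma^+-\sigma^-$ gives

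$$\|\sigma K\|\le c\,\|\sigma\|.\tag{1.3}$$

Dobrushin's *coefficient of ergodicity* [3] of a transition probability $P$ is the least number $\delta(P)\ge0$ such that $\|\lambda P-\nu P\|\le\delta(P)\|\lambda-\nu\|$ for all probability measures $\lambda,\nu$. By (1.3) we have $\delta(P)\le1$, and by the definition $\delta(PP')\le\delta(P)\delta(P')$.

## 2. A lower bound for the measures $\pi_sP^{(s,n)}$

The following result accounts for the motion of the equilibrium distribution.

**Theorem 2.1.** *Let $1\le s\le n$ and $\theta=Z_n/Z_s$. For a simulated annealing process we have*

$$\pi_sP^{(s,n)}\ge\theta\,\pi_n\tag{2.1}$$

*and*

$$\|\mu_n-\pi_n\|\le2\,\delta(P^{(s,n)})+2(1-\theta).\tag{2.2}$$

*Proof.* By (1.2), $\gamma_{i-1}P_i\ge\gamma_iP_i=\gamma_i$. Hence $\gamma_sP^{(s,n)}\ge\gamma_n$ by induction, and division by $Z_s$ gives (2.1).

The probability measures $\pi_sP^{(s,n)}$ and $\pi_n$ both dominate $\theta\pi_n$, so each lies at distance $1-\theta$ from it. Also, $\mu_n=\mu_sP^{(s,n)}$ lies within $2\delta(P^{(s,n)})$ of $\pi_sP^{(s,n)}$. This proves (2.2). ∎

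The first term in (2.2) is handled by a standard comparison, which is stated in [7] as Lemma 2.3.

**Lemma 2.2.** *Let $s<n$ and $a=\exp\bigl(-\sum_{j=s+1}^n\Delta f/T_j\bigr)$. Then*

$$\delta(P^{(s,n)})\le1-a\bigl(1-\delta(Q^{(s,n)})\bigr).$$

*Proof.* By (1.1), $P_j\ge e^{-\Delta f/T_j}Q_j$. Thus $P^{(s,n)}=aQ^{(s,n)}+K$, where $K$ is a nonnegative kernel with $K(x,\mathscr S)=1-a$. If $\sigma$ is a difference of two probability measures, (1.3) yields

$$\|\sigma P^{(s,n)}\|\le a\,\delta(Q^{(s,n)})\|\sigma\|+(1-a)\|\sigma\|.\qquad∎$$

## 3. The convergence theorem

**Theorem 3.1** (Haario and Saksman). *Consider a simulated annealing process as in Section 1. Let $0<d<1$, let $(n_i)$ be an increasing sequence of indices, and let $(r_k)$ be a sequence of indices with $r_k\to\infty$ and $k-r_k\to\infty$. Write*

$$a_i=\exp\Bigl(-\sum_{j=n_i+1}^{n_{i+1}}\Delta f/T_j\Bigr),$$

*and assume that*

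(i) $\ \delta(Q^{(n_i,n_{i+1})})\le d$ *for all* $i\ge1$,

(ii) $\ \sum_{i=r_k}^k a_i\to\infty$ *as* $k\to\infty$,

(iii) $\ Z_{n_{r_k}}/Z_{n_{k+2}}\to1$ *as* $k\to\infty$.

*Then $\|\mu_n-\pi_n\|\to0$, uniformly in the initial distribution.*

*Proof.* By Lemma 2.2 and (i),

$$\delta(P^{(n_i,n_{i+1})})\le1-(1-d)a_i\le e^{-(1-d)a_i}.\tag{3.1}$$

Given a large $n$, choose $k$ with $n_{k+1}\le n<n_{k+2}$ and put $s=n_{r_k}$. The product $P^{(s,n)}$ contains the factors $P^{(n_i,n_{i+1})}$ for $r_k\le i\le k$, and $Z_n\ge Z_{n_{k+2}}$. So (2.2) gives

$$\|\mu_n-\pi_n\|\le2\exp\Bigl(-(1-d)\sum_{i=r_k}^ka_i\Bigr)+2\Bigl(1-\frac{Z_{n_{k+2}}}{Z_{n_{r_k}}}\Bigr).$$

Since $k\to\infty$ with $n$, both terms tend to $0$, by (ii) and (iii). ∎

**Remark.** The telescoping argument gives $2\log(1/\theta)$ where (2.2) has $2(1-\theta)$, so the shorter proof loses nothing quantitatively. As for the relation to [8] and [10], their identity says that if $X_s$ has the law $\pi_s$, then

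$$\theta\,\pi_n(A)=\mathbf E\bigl[W\chi_A(X_n)\bigr],\qquad W=\prod_{j=s+1}^n e^{-(1/T_j-1/T_{j-1})f(X_{j-1})}.$$

Inequality (2.1) corresponds to the fact that $W\le1$.

The theorem on convergence in norm [7, Theorem 2.4] follows from the same two estimates.

**Corollary 3.2.** *Assume* (i) *and $\sum_i a_i=\infty$, and suppose that $M_f=\{f=0\}$ has positive measure. Then $\mu_n$ converges in norm to $\pi=m(\,\cdot\cap M_f)/m(M_f)$.*

*Proof.* By dominated convergence, $Z_n\to m(M_f)$ and $\|\pi_n-\pi\|\to0$. By (3.1), $\delta(P^{(s,n)})\to0$ for each fixed $s$. Thus (2.2) gives $\limsup_n\|\mu_n-\pi\|\le2(1-m(M_f)/Z_s)$, and we let $s\to\infty$. ∎

**Example.** We verify the logarithmic cooling rules (iii′) and (iii″) of [7]. Suppose that $\Delta f>0$, that (i) holds with $n_i=i\ell$, and that $(T_i)$ is convex with

$$T_i\ge\frac{(1+\varepsilon)\,\ell\,\Delta f}{\log(i+2)}$$

for some $\varepsilon>0$. The right-hand side is itself convex, so the case of equality is included.

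Fix $\alpha$ with $1/(1+\varepsilon)<\alpha<1$, and put $r_k=k-\lfloor k^\alpha\rfloor$ for $k\ge2$. For $i\le k$ we have $a_i\ge((k+1)\ell+2)^{-1/(1+\varepsilon)}$, which gives (ii). Next let $s=n_{r_k}$ and $n=n_{k+2}$, with $k$ large. Convexity gives $T_s-T_n\le T_1(n-s)/(s-1)$, and therefore

$$0\le\log\frac{Z_s}{Z_n}\le\Delta f\Bigl(\frac1{T_n}-\frac1{T_s}\Bigr)=O(k^{\alpha-1}\log^2k).$$

Hence (iii) holds as well, and $\|\mu_n-\pi_n\|\to0$.

## 4. Further estimates for $\pi_sP^{(s,n)}$

Every constant multiple of $\gamma_j$ is invariant under $P_j$. Choosing the constants differently, we obtain upper bounds. The pointwise monotonicity used below is akin to the eventual monotonicity of the Boltzmann probabilities used for finite spaces in [5].

**Theorem 4.1.** *For a simulated annealing process, $1\le s\le n$ and $c\in\mathbf R$ we have*

$$\pi_sP^{(s,n)}\{f>c\}\le\pi_s\{f>c\}\tag{4.1}$$

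*and*

$$\|\pi_sP^{(s,n)}-\pi_n\|\le\|\pi_s-\pi_n\|.\tag{4.2}$$

*Proof.* Put $H=\{f>c\}$, and for $j\ge s$ define

$$\eta_j(dx)=e^{(c-f(x))(1/T_j-1/T_s)}\,\pi_s(dx).$$

Then $\eta_s=\pi_s$, and $\eta_jP_j=\eta_j$ because $\eta_j$ is a multiple of $\gamma_j$. The measures $\eta_j$ decrease on $H$ and increase outside $H$. So the restriction $\kappa_j$ of $\eta_{j-1}-\eta_j$ to $H$ is nonnegative, and $\eta_{j-1}\le\eta_j+\kappa_j$. It follows that $\eta_{j-1}P_j\le\eta_j+\kappa_jP_j$, and by induction

$$\pi_sP^{(s,n)}\le\eta_n+\kappa,\qquad\text{where}\quad\kappa=\sum_{j=s+1}^n\kappa_jP^{(j-1,n)}.\tag{4.3}$$

The nonnegative measure $\kappa$ has total mass $\pi_s(H)-\eta_n(H)$. Evaluating (4.3) at $H$ gives (4.1).

If $T_n=T_s$, both sides of (4.2) vanish. Otherwise choose $c$ so that $e^{c(1/T_n-1/T_s)}=Z_s/Z_n$. Then $\eta_n=\pi_n$, and (4.3) gives

$$\|\pi_sP^{(s,n)}-\pi_n\|=2\sup_{A\in\mathscr A}\bigl(\pi_sP^{(s,n)}(A)-\pi_n(A)\bigr)\le2\bigl(\pi_s(H)-\pi_n(H)\bigr)\le\|\pi_s-\pi_n\|.\qquad∎$$

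Equality holds in (4.1) and (4.2) when every $Q_j$ is the identity. From (4.1) we see that [7, Corollary 3.2] remains true without condition (iii).

**Corollary 4.2.** *Assume condition* (i) *of Theorem* 3.1 *and $\sum_i a_i=\infty$. Then $\mathbf P\{f(X_n)\le\varepsilon\}\to1$ for every $\varepsilon>0$.*

*Proof.* For fixed $s$, (3.1) shows that $\|\mu_n-\pi_sP^{(s,n)}\|\to0$. Hence, by (4.1),

$$\limsup_{n\to\infty}\mu_n\{f>\varepsilon\}\le\pi_s\{f>\varepsilon\}\le\frac{e^{-\varepsilon/(2T_s)}}{m\{f\le\varepsilon/2\}}.$$

The denominator is positive because $f$ has essential infimum $0$. Now let $s\to\infty$. ∎
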